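# Almost Instance-Optimal Pure Exploration in Matrix Games: From Pure to Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples noisy entries of an $n\times m$ zero-sum game with a unique Nash equilibrium and must name the rows and columns that the equilibrium uses. We determine the sample complexity of this task for every such game and every confidence level, up to a subpolynomial factor. It is $\mathbf H^{1+o(1)}\log(1/\delta)$, where $\mathbf H$ is the value of an explicit experimental design problem. There is no extra polynomial dependence on $n$, $m$ or the support size. To our knowledge, in games of arbitrary size such a result was available only for pure equilibria. We also show that one algorithm for Condorcet dueling bandits can have near-optimal sample complexity and near-optimal regret, which answers a question of Maiti, Boczar, Jamieson and Ratliff.

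## 1 INTRODUCTION

In stochastic bandits, finding the best arm takes about as many samples as checking a claim about which arm is best. Maiti, Boczar, Jamieson and Ratliff [1] proved that the same holds for a pure strategy Nash equilibrium (PSNE) of a noisy zero-sum game. Most large games have no PSNE. Their equilibrium probabilities cannot be recovered exactly from noisy data, but the support can. The support is the natural counterpart of the best arm, since it tells each player which actions to keep.

Mixing changes the problem. Take a prime $k\equiv3\pmod 4$ and consider rock-paper-scissors with $k$ actions, where $i$ beats $j$ if $i-j$ is a nonzero square modulo $k$. The unique equilibrium is uniform. There are also $1/k$-approximate equilibria that omit almost half of the actions, so the usual $\widetilde O(k/\varepsilon^2)$ guarantee of no-regret play says nothing about the support before $k^3$ samples. Our theorem shows that $k^{2+o(1)}$ samples suffice here. In other games the samples must be concentrated on a few unknown rows and columns, and most entries must never be sampled. A single algorithm has to handle both situations and every mixture of them.

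### 1.1 Problem Setting

**Matrix Games.** The matrix $A\in[-1,1]^{n\times m}$ is unknown, the row player maximizes, and $N=n+m\ge3$. Sampling $(i,j)$ returns an independent draw from a fixed 1-sub-Gaussian distribution with mean $A_{ij}$. We assume that the equilibrium $(x^*,y^*)$ is unique, which is the generic case. Let $v$ be the value and let $S,T$ be the two supports. Rows and columns are called *lines*, and $\Sigma=S\cup T$. A learner is *$\delta$-PAC* if on every such game it returns $\Sigma$ with probability at least $1-\delta$. We count only samples and allow exact real computation.

Put $\operatorname{gap}(x)=v-\min_j(A^\top x)_j$ and $\operatorname{gap}(y)=\max_i(Ay)_i-v$. Write $\|d\|_{1/p}^2=\sum_\ell d_\ell^2/p_\ell$, with $0/0=0$. Our complexity measure is

$$
\mathbf H=\min_{p}\ \sup_{(x,y)\ne(x^*,y^*)}\frac{\|(x-x^*,\,y-y^*)\|_{1/p}^2}{(\operatorname{gap}(x)+\operatorname{gap}(y))^2},
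$$

where $p$ ranges over probability distributions on the lines.

Let $\Delta_i=v-(Ay^*)_i$, $\Delta_j=(A^\top x^*)_j-v$ and $\mathbf H_1=\sum_{\ell\notin\Sigma}\Delta_\ell^{-2}$. For a PSNE, $\mathbf H$ is within a constant factor of $\mathbf H_1$, the measure used in [1]. In the example above, $\mathbf H\le2k^2$.

**Dueling Bandits.** There are $K$ arms, and arm $i$ beats arm $j$ with probability $\mathbf P_{ij}=1-\mathbf P_{ji}$. Arm $i_*$ is a Condorcet winner if $\Delta_i=\mathbf P_{i_*i}-1/2>0$ for all $i\ne i_*$. The regret of a duel $(i,j)$ is the expectation of $\Delta_i+\Delta_j$ given the past.

### 1.2 Contributions

We give a $\delta$-PAC learner that uses $\mathbf H^{1+o(1)}\log(1/\delta)$ samples on every game (Theorem 1). We prove a lower bound of $\mathbf H\ln(1/(2.4\delta))$ for each individual game with entries in $[-\frac14,\frac14]$ (Theorem 3).

The learner must choose its samples adaptively, yet it needs its errors to behave like fresh independent noise. We obtain both properties by making the estimated payoffs a smooth random function of the current strategies and following a curve of equilibria. A Kac–Rice computation shows that the curve is short and that the errors at its endpoint are almost independent. A second procedure uses this solver to learn where samples are needed.

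For dueling bandits, we obtain $\widetilde O(\sum_i\Delta_i^{-2})$ duels and $\widetilde O(\sum_i\Delta_i^{-1})$ regret simultaneously (Theorem 2). This answers the last question in [1].

Theorem 1 has two limitations. Its overhead is subpolynomial rather than polylogarithmic, so for a PSNE the bound of [1] remains sharper. We also make no claim about running time.

### 1.3 Related Work

**Matrix games.** Zhou, Li and Zhu [2] proved the lower bound $\Omega(\mathbf H_1\log(1/\delta))$ for a PSNE, and [1] matched it up to logarithms. Maiti, Jamieson and Ratliff treated supports in $n\times2$ games [3], and in general games when the whole matrix is observed in each round [4]. Jiang and Zhang [5] find a support by uniform sampling, at a cost of $nm$ times condition numbers taken over all submatrices.

**General pure exploration.** Track-and-Stop and its extensions [6, 7] are optimal as $\delta\to0$ on a fixed instance. They sample all $nm$ entries, whereas $\mathbf H$ can be $O(n+m)$. The definition of $\mathbf H$ resembles the design values of linear bandits [8, 9].

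**Dueling bandits.** Saha and Gaillard [10] obtained optimal gap-dependent regret. Ito, Luo, Tsuchiya and Wu [11] combined optimal regret with a sample complexity that can be $\sqrt K$ times too large. Wang and Ding [12] also study the two objectives together. Saad, Thuot and Verzelen [13] show that, when a Condorcet winner is promised, entries outside its row can reduce the sample complexity.

**Techniques.** Our curve is a noisy version of the logit equilibrium path of McKelvey and Palfrey [14]. Its existence follows from the probability-one homotopy argument of [15]. The counting formulas are of Kac–Rice type [16], and the coupling of samples across strategies is in the spirit of correlated sampling [17]. We also use inequalities of Pisier and Vitale, stated in Appendix A.

## 2 FIXED CONFIDENCE ALMOST-OPTIMAL ALGORITHM

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every $A\in[-1,1]^{n\times m}$ with a unique equilibrium and every $\delta\le1/2$, with probability at least $1-\delta$, Algorithm 2 returns $\Sigma$ after at most*

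$$
\mathbf H\cdot\exp\!\big(c_0\ln^{3/4}(2\mathbf H)\big)\cdot\ln(1/\delta)
$$

*samples.*

Section 2.1 turns an adequate allocation of samples into a cheap one, using a subroutine analyzed in Section 2.2. Section 2.3 adds a stopping rule and proves the theorem. Section 2.4 treats dueling bandits.

We first describe the game near its equilibrium. The *margin* $\mu_\ell$ of a line is its equilibrium probability if $\ell\in\Sigma$, and $\Delta_\ell$ otherwise. All margins are positive by Fact 1. Let $p^*$ attain the minimum defining $\mathbf H$. We state results for rows, and their column versions hold by symmetry.

**Proposition 1.** *There are zero-sum vectors $d^\ell\in\mathbb R^n$, indexed by the columns in $T$ and the rows outside $S$, with the following properties.*

*(a) For $j\in T$, the vector $d^j$ is supported on $S$, and $(A^\top d^j)_{j'}=\mathbb 1\{j=j'\}-\mu_j$ for $j'\in T$. For $i\notin S$, the vector $d^i$ is supported on $S\cup\{i\}$, has $d^i_i=1$, and satisfies $(A^\top d^i)_{j'}=-\mu_i$ for $j'\in T$.*

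*(b) We have $\sum_{j\in T}d^j=0$, and every zero-sum vector $d$ satisfies*

$$
d=\sum_{j\in T}(A^\top d)_j\,d^j+\sum_{i\notin S}d_i\,d^i. \tag{1}
$$

*Every strategy $x$ can be written as $x^*+\sum a_\ell d^\ell$ with $a_\ell\ge0$ and $\sum a_\ell\mu_\ell\le\operatorname{gap}(x)$.*

*(c) $\|d^\ell\|_1\le\|d^\ell\|_{1/p^*}\le\sqrt{\mathbf H}\,\mu_\ell$.*

*Proof.* The map $d\mapsto(A^\top d)_T$ sends zero-sum vectors on $S$ to vectors orthogonal to $y^*$. It is injective, since otherwise $x^*$ could be perturbed into another optimal strategy. With the same argument for columns, this gives $|S|=|T|$, so the map is bijective. This yields $d^j$. It also yields $d^i$, by correcting the difference between row $i$ and $x^*$.

For either identity in (b), the difference of the two sides is a zero-sum vector on $S$ that this map sends to zero. Now take $d=x-x^*$ and subtract $\min_{j\in T}(A^\top d)_j$ from the first group of coefficients in (1). All coefficients become nonnegative, and $\sum a_\ell\mu_\ell=-\min_{j\in T}(A^\top d)_j\le\operatorname{gap}(x)$.

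Part (c) follows from Cauchy–Schwarz and from $\operatorname{gap}(x^*+\tau d^\ell)\le\tau\mu_\ell$ for small $\tau>0$. ∎

By (b), $\mathbf H$ is finite, and $\mathbf H\ge1$ because gaps are at most $\ell_1$ distances. By (c), $p^*_\ell\ge1/(\mathbf H\Delta_\ell^2)$ outside $\Sigma$, so $\mathbf H_1\le\mathbf H$. When $|S|\ge2$, part (a) gives $\|d^j\|_1\ge1/2$. Hence all margins are at least $1/(2\sqrt{\mathbf H})$, and $N=O(\mathbf H)$.

**Conventions.** The algorithm runs in stages with accuracy $\varepsilon=1/2,1/4,\dots$. Within a stage,

$$
L=L_0+\ln(N/\varepsilon),\qquad \Lambda=\exp(L^{3/4}),\qquad \beta_*=L/\varepsilon .
$$

Constants in $O(\cdot)$ are absolute, and the constant $L_0$ is chosen last and large. *Polynomial* means $e^{O(L)}$, and *negligible* means $e^{-\Omega(L^2)}$. Samples are clipped to $[-L,L]$. Their mean matrix $\bar A$ differs negligibly from $A$. The letter $g$ denotes a standard Gaussian vector, and $g_{\mathcal A}$ is $g$ with its coordinates outside $\mathcal A$ set to zero.

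### 2.1 Algorithm with a safe design

For $\rho\in(0,1]$ and $t>0$, put $\eta=\Lambda\varepsilon/\rho$ and

$$
\Pi(u)=\frac{\eta^2}{t}\sum_i\Big(\sqrt{1+(tu_i/\eta)^2}-1\Big).
$$

For $t=0$, put $\Pi=0$. This penalty satisfies $\|\nabla\Pi\|_\infty\le\eta$ and $0\preceq\nabla^2\Pi\preceq tI$. For $t>0$ it also satisfies

$$
\Pi(u)\ge\eta\|u\|_1-n\eta^2/t,\qquad \langle b,u\rangle\le\Pi(u)+\|b\|_2^2/t\quad\text{if }\|b\|_\infty\le\eta. \tag{2}
$$

We measure how much an error vector $h\in\mathbb R^n$ can mislead the row player by the seminorm

$$
|h|_{\rho,t}=\sup_{\|x-x'\|_1\le2\rho}\ \frac{\langle h,x-x'\rangle}{\varepsilon+\operatorname{gap}(x)+\operatorname{gap}(x')+\Pi(x-x')},\qquad |h|_*=|h|_{1,0}.
$$

A *design* is a vector $\sigma\in(0,1]^N$ of noise levels, and its *cost* is $W=\sum_\ell\sigma_\ell^{-2}$. It is *$\varepsilon$-safe* if $\mathbb E|(\sigma_ig_i)_i|_*\le1$ for the rows, and likewise for the columns.

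Each stage receives a $2\varepsilon$-safe design $\sigma$ of polynomial cost $W$. For the current $\varepsilon$, its two expectations are at most 2. Halving $\sigma$ in every stage would keep it safe but would quadruple its cost each time. We instead use it to build a new design of cost $\Lambda^{O(1)}\mathbf H$.

**The auxiliary game.** The row player chooses three strategies $x^0,x^1,x^2$, and the column player chooses two strategies $y^+,y^-$. Set

$$
x^+=(1-\rho)x^0+\rho x^1,\qquad x^-=(1-\rho)x^0+\rho x^2,\qquad u=x^+-x^-.
$$

Without further restrictions, $(x^+,x^-)$ ranges over all pairs at $\ell_1$ distance at most $2\rho$. Given perturbations $P=(\xi,r^+,r^-)$ and $Q=(c^0,c^1,c^2)$, the payoff is

$$
\sum_\pm\langle x^\pm,\bar Ay^\pm+r^\pm\rangle+\langle\xi,u\rangle-\Pi(u)+\langle(1-\rho)c^0+\rho c^1,y^+\rangle+\langle(1-\rho)c^0+\rho c^2,y^-\rangle.
$$

All five strategies are restricted to have coordinates at least $\alpha=e^{-10L}$. Each strategy $w$ also costs its owner $\beta^{-1}\mathcal R(w)$, where $\mathcal R(w)=\sum_\ell(w_\ell-\alpha)\ln(w_\ell-\alpha)$.

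Let $z$ be the unique saddle point, let $V(P,Q)$ be its value, and put $b=\nabla\Pi(u)$ at $z$. These are smooth in the perturbations. The value is convex in $P$ and concave in $Q$, and $\nabla_\xi V=u$. Define

$$
|P|=|\xi|_{\rho,t}+|r^+|_*+|r^-|_*,\qquad |Q|=|c^0|_*+|c^1|_*+|c^2|_*.
$$

**Lemma 1.** *The following hold with $\lambda=O(\Lambda\varepsilon+L/\beta)$.*

*(a) If $|P|\le1$, then $V(P,0)\le2v+\langle r^++r^-,x^*\rangle+O(\varepsilon+L/\beta)$.*

*(b) If $|P|,|Q|\le1/2$, then for all $h$,*

$$
|\langle\nabla_PV(P,Q)-\nabla_PV(0,Q),h\rangle|\le\lambda|h|,\qquad |\langle\nabla_QV(P,Q)-\nabla_QV(P,0),h\rangle|\le\lambda|h|.
$$

*(c) Infinitesimal changes of the perturbations satisfy*

$$
\beta^{-1}\|dz\|_{1/z}^2+t^{-1}\|db\|_2^2\le dP^\top(\nabla_P^2V)\,dP-dQ^\top(\nabla_Q^2V)\,dQ,
$$

*where the second term on the left is omitted if $t=0$.*

*Proof.* Clipping, the restriction by $\alpha$ and the entropy terms add $O(\varepsilon+L/\beta)$ to the bounds that follow. Part (a) is then immediate from the definition of the seminorms.

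If $|c|_*\le1$, the minimax theorem gives a strategy $x$ with

$$
\min_y\langle A^\top x+c,y\rangle=\min_y\big(v+\operatorname{gap}(y)+\langle c,y\rangle\big)\ge v+\langle c,y^*\rangle-\varepsilon.
$$

Choose $x^0,x^1,x^2$ in this way for $c^0,c^1,c^2$. Since $\Pi(u)\le2\Lambda\varepsilon$, we get $V(0,Q)+V(0,-Q)\ge4v-O(\Lambda\varepsilon+L/\beta)$ for $|Q|\le1$.

Let $D(Q)=V(P,Q)+V(-P,Q)-2V(0,Q)\ge0$. For $|P|,|Q|\le1$, concavity in $Q$ gives

$$
D(Q)+D(-Q)\le2V(P,0)+2V(-P,0)-2V(0,Q)-2V(0,-Q)=O(\Lambda\varepsilon+L/\beta).
$$

So $V(\cdot,Q)$ minus its linearization at zero is convex and lies in $[0,\lambda/2]$ on the unit ball. This bounds its gradient on the half ball and proves the first inequality in (b). The second follows by exchanging the roles of $P$ and $Q$.

For (c), differentiate the optimality conditions and pair them with $dz$. The terms containing $\bar A$ cancel, as do the mixed derivatives of $V$. The remaining terms on the left are $\beta^{-1}dz^\top\nabla^2\mathcal R\,dz$ and $du^\top\nabla^2\Pi\,du$, which dominate the two stated terms. ∎

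We now state the guarantees of the subroutine. They are proved in Section 2.2. Write $r=(r^+,r^-,c^0,c^1,c^2)$ and $s=\Lambda^{-30}\sigma$. Call $\xi$ *typical* if $|\xi|_{\rho,t}\le1/4$ and $\|\xi\|_\infty\le\Lambda^2$. The parameters $1/\rho$ and $t$ are always polynomial. Outside Section 2.2, $\beta=\beta_*$.

**Lemma 2.** *There is a distribution $\mathcal D$ for $r$ with independent symmetric coordinates. A coordinate for line $\ell$ is the sum of an $\mathcal N(0,s_\ell^2)$ variable and an independent variable of variance at most $s_\ell^2$. Outside probability $e^{-L^3}$, all five vectors have $|\cdot|_*\le\Lambda^{-29}$.*

*For typical $\xi$, the subroutine* FOLLOW *takes at most $\Lambda^{O(1)}W$ samples. Its output is within total variation distance $\Lambda^{-20}$ of the saddle point $z$ for $\xi$ and $r\sim\mathcal D$.*

**Lemma 3.** *Fix a typical $\xi$ and a set $\mathcal A$ of rows, and let $z$ be the saddle point for $r\sim\mathcal D$. From $z$ and $\Lambda^{O(1)}W$ new samples, one can estimate the matrix $\partial b/\partial\xi_{\mathcal A}$ so that, with probability $1-O(\Lambda^{-7})$, the squared Frobenius error is $O(\Lambda^{-14})\,t\operatorname{tr}(\nabla^2_{\xi_{\mathcal A}}V)$.*

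The next procedure finds a large set of rows that can tolerate noise of size $\sigma_0\le1$. It injects artificial noise $\xi$ and deletes the rows whose noise moves the penalty gradient $b$.

> **Algorithm 1:** PRUNE$(\sigma_0)$
>
> 1. Set $\mathcal A\leftarrow[n]$, $a\leftarrow\Lambda\sigma_0$ and $\rho\leftarrow\varepsilon/(\Lambda L^3)$.
> 2. While $\rho<1$:
>    1. Set $\rho\leftarrow\min\{\Lambda\rho,1\}$, then $t\leftarrow n\eta^2/\varepsilon$ and $a\leftarrow a/2$.
>    2. While $t>\varepsilon$:
>       - Independently $\lceil\Lambda^5\rceil$ times, draw $\xi=ag_{\mathcal A}$, run FOLLOW, and estimate $\partial b/\partial g_{\mathcal A}$ by Lemma 3. Let $\widehat J$ be the average.
>       - Delete as few rows from $\mathcal A$ as possible so that the columns of $\widehat J$ indexed by the remaining rows have squared Frobenius norm at most $4t\varepsilon/\Lambda$.
>       - Set $t\leftarrow t/\Lambda$ and $a\leftarrow a/L^4$.
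>    3. Set $a\leftarrow a/2$.
> 3. Return $\mathcal A$.

**Lemma 4.** *With probability $1-O(L/\Lambda^2)$,* PRUNE *deletes at most $L\Lambda^8\sigma_0^2\mathbf H$ rows and returns a set with $\mathbb E|\sigma_0g_{\mathcal A}|_*\le L^{-2}$.*

*Proof.* Each loop has $O(L^{1/4})$ iterations. Hence $a$ decreases by a total factor $\exp(O(\sqrt L\ln L))\le\Lambda$, and it stays above $\sigma_0$. We maintain the invariant

$$
\mathbb E|ag_{\mathcal A}|_{\rho,t}\le L^{-2}, \tag{3}
$$

with $t$ read as zero between iterations of the outer loop. It holds initially because $|h|_{\rho,0}\le2\rho\|h\|_\infty/\varepsilon$.

*Changing $\rho$.* Let $\|x-x'\|_1=2\rho'$. Shrinking both strategies toward $x^*$ by the factor $\min\{1,\rho/(\Lambda\rho')\}$ and using convexity of the gap gives

$$
\langle h,x-x'\rangle\le|h|_{\rho/\Lambda,0}\big(\varepsilon+\eta\rho'+\operatorname{gap}(x)+\operatorname{gap}(x')\big).
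$$

By (2), $|h|_{\rho,t}\le2|h|_{\rho/\Lambda,0}$ when $t=n\eta^2/\varepsilon$. When $t\le\varepsilon$, we have $\Pi(x-x')\le\varepsilon$, and so $|h|_{\rho,0}\le2|h|_{\rho,t}$. The two halvings of $a$ therefore preserve (3).

Now consider one inner iteration. By (3) and Fact 2, $\xi$ is typical outside probability $e^{-L^3}$. All quantities averaged below are polynomial multiples of $1+\|g\|+\|r\|$, so events of this probability contribute negligibly. Take $r\sim\mathcal D$ and put

$$
J=\mathbb E[\partial b/\partial g_{\mathcal A}]=\mathbb E[b\,g_{\mathcal A}^\top].
$$

*Subtracting $Jg$ leaves harmless noise.* Fix a typical $\xi$ and a pair $x,x'$ with $\|x-x'\|_1\le2\rho$. The row player's saddle strategies remain optimal when $\Pi$ is replaced by its linearization at $u$. Comparing them with $(x,x')$ gives

$$
2v-\operatorname{gap}(x)-\operatorname{gap}(x')+\langle\xi-b,x-x'\rangle+\langle r^+,x\rangle+\langle r^-,x'\rangle\le V-\langle Q,\nabla_QV\rangle+O(\varepsilon).
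$$

Average over $r$. Concavity in $Q$ and Lemma 1(a) give $\mathbb E_rV\le2v+O(\varepsilon)$. Lemma 1(b) gives $-\mathbb E_r\langle Q,\nabla_QV\rangle=O(\lambda\Lambda^{-29})=O(\varepsilon)$. Hence $|\xi-\mathbb E_rb|_{\rho,0}=O(1)$. The linear part of $g\mapsto\xi-\mathbb E_rb$ is $ag_{\mathcal A}-Jg$, so Pisier's inequality gives

$$
\mathbb E|ag_{\mathcal A}-Jg|_{\rho,0}=O(L). \tag{4}
$$

*Estimating $J$.* For $B\subseteq\mathcal A$, apply Lemma 1(c), Gaussian integration by parts, and Lemma 1(b), in that order:

$$
\mathbb E\|\partial b/\partial g_B\|_F^2\le t\,a^2\,\mathbb E\operatorname{tr}\nabla^2_{\xi_B}V=t\,\mathbb E\langle ag_B,u\rangle\le t\lambda\,\mathbb E|ag_B|_{\rho,t}+\text{negligible}. \tag{5}
$$

For $B=\mathcal A$, this is $O(t\Lambda\varepsilon)$. The average of $\lceil\Lambda^5\rceil$ exact Jacobians thus has mean squared error $O(t\varepsilon\Lambda^{-4})$.

By Lemma 3, (5) and Markov's inequality, each estimated Jacobian has squared error $O(t\varepsilon\Lambda^{-6})$ outside probability $O(\Lambda^{-7})$. Lemma 2 lets us couple the actual outputs of FOLLOW with the ideal ones. Altogether, with probability $1-O(\Lambda^{-2})$,

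$$
\|\widehat J-J\|_F^2\le t\varepsilon/\Lambda.
$$

*Few rows are deleted.* Let $B=\{i\in\mathcal A:p_i^*\le1/(\Lambda^6a^2\mathbf H)\}$. By Proposition 1(b), $|h|_{\rho,t}\le\max_\ell|\langle h,d^\ell\rangle|/\mu_\ell$. By Proposition 1(c), each $\langle ag_B,d^\ell\rangle/\mu_\ell$ has standard deviation at most $\Lambda^{-3}$. So (5) gives $\|J_B\|_F^2\le t\varepsilon/\Lambda$.

Deleting $\mathcal A\setminus B$ would therefore suffice. This set has at most $\Lambda^6a^2\mathbf H\le\Lambda^8\sigma_0^2\mathbf H$ elements.

*The invariant is restored.* Let $\mathcal A'$ be the remaining set and let $t'=t/\Lambda$. Then $\|J_{\mathcal A'}\|_F^2\le9t'\varepsilon$. Each row of $J$ has Euclidean norm at most $\eta$, by Bessel's inequality and $\|b\|_\infty\le\eta$. By (2),

$$
|h|_{\rho,t'}\le\max\big\{\|h\|_\infty/\eta,\ \|h\|_2/\sqrt{t'\varepsilon}\big\},
$$

so $\mathbb E|Jg_{\mathcal A'}|_{\rho,t'}=O(\sqrt L)$. By Jensen's inequality, (4) remains true with $g$ restricted to $\mathcal A'$. Adding the two bounds gives $\mathbb E|ag_{\mathcal A'}|_{\rho,t'}=O(L)$, and dividing $a$ by $L^4$ restores (3). ∎

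**Corollary 1.** *From a $2\varepsilon$-safe design of cost $W$, one can compute an $\varepsilon$-safe design of cost at most $\Lambda^9\mathbf H$. This takes $\Lambda^{O(1)}W$ samples and fails with probability at most $1/\Lambda$.*

*Proof.* Run PRUNE for each $\sigma_0\in\{1,1/2,\dots\}$ larger than $\varepsilon/L$. At the next power of two, keep all rows. Give each row the largest level at which it is kept, and treat the columns in the same way.

The $O(L)$ pruned levels each contribute at most $L^{-2}$ to the expected seminorm. The last level contributes $O(L^{-1/2})$, because $|h|_*\le2\|h\|_\infty/\varepsilon$. A line assigned level $\sigma_0/2$ was deleted at level $\sigma_0$. The cost is therefore $N+O(L^2\Lambda^8\mathbf H)$. ∎

### 2.2 The FOLLOW Subroutine

We need payoff estimates that vary smoothly with the opponent's strategy, while their error distribution does not vary at all. Appendix B constructs them.

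**Lemma 5.** *Fix a row $i$ and $s\in(0,1]$ with $1/s$ polynomial. There is a smooth random function*

$$
Y(y)=(\bar Ay)_i+\zeta(y)+sg_0
$$

*on the restricted simplex, with $g_0\sim\mathcal N(0,1)$ independent of $\zeta$, such that:*

*(a) The law of $\zeta(y)$ is symmetric and does not depend on $y$. Its variance is at most $s^2$, and $\Pr(|\zeta(y)|>s/L^2)\le e^{-L^5}$.*

*(b) For zero-sum $h$, the derivative $\partial_h\zeta(y)$ has mean zero and second moment at most $s^2\|h\|_{1/y}^2$. Both statements also hold conditionally on $\zeta(y)+sg_0=r$, whenever $|r|\le sL^2$. The expected Lipschitz constant of $\zeta$ is polynomial.*

*(c) Evaluating $Y$ and its gradient along an adaptively traced curve takes, in expectation, $L^{O(1)}s^{-2}(1+\mathbb E[\ell_1\text{ length}])$ samples.*

The optimality conditions of the auxiliary game involve $\bar A$ only through five vectors: $\bar Ay^\pm$ and $\bar A^\top x^0,\bar A^\top x^1,\bar A^\top x^2$. FOLLOW replaces each coordinate of these vectors by an independent function from Lemma 5, with parameter $s_\ell$.

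At $\beta=0$, the resulting equations have just the uniform solution. FOLLOW traces the solution curve from there until $\beta=\beta_*$, allowing $\beta$ to decrease along the way. It gives up after $\Lambda^{90}W$ samples.

*Proof of Lemma 2.* Let $\mathbf r(z)$ collect all the estimation errors at $z$. Its law $\mathcal D$ does not depend on $z$. Conditioning on the absolute values of its coordinates and applying Fact 2 gives the stated seminorm bound.

Let $z(r,\beta)$ be the saddle point for a fixed vector $r$. The solutions of the estimated equations correspond to the set

$$
\Gamma=\{(r,\beta):0\le\beta\le\beta_*,\ r=\mathbf r(z(r,\beta))\}.
$$

**Step 1: the curve exists.** Condition on the functions $\zeta$. Then $\Gamma$ is the level set of the smooth map $\Theta(r,\beta)=r-\zeta(z(r,\beta))$ at the value given by the Gaussian terms. By Sard's theorem, this value is almost surely regular, also for the restriction to $\beta=\beta_*$.

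So $\Gamma$ is a compact one-dimensional manifold with boundary at $\beta\in\{0,\beta_*\}$. It has exactly one point at $\beta=0$. The arc starting there must end at $\beta_*$.

**Step 2: counting.** Use the coordinates $r_\ell/s_\ell$ for $r$, and orthonormal coordinates for $\|\cdot\|_{1/z}$ on the tangent space at $z$. Put $X=\partial z/\partial r$, $\dot z=\partial z/\partial\beta$ and $G=\nabla\mathbf r(z)$.

Apply the area and coarea formulas to $\Theta$, and then average over $\zeta$. For every measurable set $B$,

$$
\mathbb E\,\#\{r\in B:(r,\beta_*)\in\Gamma\}=\int_B\mathbb E\big[\,|\det(I-GX)|\ \big|\ \mathbf r(z)=r\big]\,\mathcal D(dr), \tag{6}
$$

$$
\mathbb E\operatorname{length}(\Gamma\cap\{r\in B\})=\int_0^{\beta_*}\!\!\int_B\mathbb E\big[\,\|\operatorname{adj}(I-XG)\dot z\|\ \big|\ \mathbf r(z)=r\big]\,\mathcal D(dr)\,d\beta. \tag{7}
$$

Inside the integrals, $z=z(r,\beta)$ is deterministic. Length refers to the motion of $z$ in the norm $\|\cdot\|_{1/z}$, which bounds its $\ell_1$ length up to a constant. Formula (7) uses the cofactor tangent vector of $\Theta$, whose image in the $z$ variables is $\operatorname{adj}(I-XG)\dot z$.

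Let $\mathcal G$ be the set of $r$ whose five vectors satisfy $|\cdot|_*\le1/8$ and whose coordinates satisfy $|r_\ell|\le s_\ell L^2$. Then $\mathcal D(\frac12\mathcal G)\ge1-2e^{-L^3}$.

For $r\in\mathcal G$, the rows of $G$ are conditionally independent and centered, with covariance at most $I$. Write $e_j$ for the $j$-th elementary symmetric function of the eigenvalues. By Lemma 7, the integrands of (6) and (7) are at most $\sqrt{\mathcal S}$ and $\sqrt{\mathcal S}\,\|\dot z\|$, where

$$
\mathcal S=\sum_{j\ge0}4^j\,j!\,e_j(X^\top X).
$$

**Step 3: $\mathcal S$ is close to one.** Let $M_1$ be the Hessian of $V$ in $(r^+,r^-)$. Let $M_2$ be minus its Hessian in $Q$. Lemma 1(c) gives $X^\top X\preceq\beta\operatorname{diag}(M_1,M_2)$. Since $(j+j')!\le2^{j+j'}j!\,j'!$,

$$
\mathcal S\le\mathcal S_1\mathcal S_2,\qquad\text{where}\quad \mathcal S_i=\sum_{j\ge0}(8\beta)^j\,j!\,e_j(M_i).
$$

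Fix $Q$ and the non-Gaussian part of $(r^+,r^-)$. By Lemma 1(b) and safety of the design, the gradients of $V$ in $(r^+,r^-)$ over $\mathcal G$ form a set of Gaussian width $O(\lambda\Lambda^{-30})$. Also $\beta\lambda=O(\Lambda L)$. Lemma 8, and the same argument for $M_2$, give

$$
\mathbb E\big[(8\beta)^j\,j!\,e_j(M_i)\,\mathbb 1_{\mathcal G}\big]\le\Lambda^{-28j}. \tag{8}
$$

Hence $\mathbb E[(\sqrt{\mathcal S}-1)\mathbb 1_{\mathcal G}]=O(\Lambda^{-28})$.

**Step 4: the arc is short and stays in $\mathcal G$.** Differentiate the optimality conditions in $\beta$ and pair them with $\dot z$. This bounds $\|\dot z\|$ by the norm of the payoff vector in the metric dual to $\nabla^2\mathcal R$. That norm is polynomial on $\mathcal G$.

The payoff vector also equals $\nabla\mathcal R/\beta$, up to a constant on each simplex. Since $\sum_\ell w_\ell\ln^2w_\ell=O(L^2)$ for subprobability vectors $w$, we also have $\|\dot z\|=O(L/\beta)$. By (7), the expected length of $\Gamma$ in $\mathcal G$ is $O(L^2)$.

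Next consider the shell $\mathcal G\setminus\frac12\mathcal G$. The Hessians are polynomially bounded, so the $j$-th term of $\mathcal S_i$ is at most $e^{O(jL)}$ pointwise. Together with (8), this gives

$$
\mathbb E[\mathcal S_i\mathbb 1_{\text{shell}}]\le\sum_{j\ge0}\min\{\Lambda^{-28j},\ 2e^{O(jL)-L^3}\},
$$

which is negligible. By (7), so is the expected length of $\Gamma$ in the shell.

With probability $1-O(e^{-L})$, the arc starts in $\frac12\mathcal G$ and $\mathbf r$ has a polynomial Lipschitz constant. Both $|\cdot|_*$ and the coordinate constraints of $\mathcal G$ are polynomially Lipschitz. Crossing the shell then requires inverse polynomial length. By Markov's inequality, the arc leaves $\mathcal G$ with probability $O(e^{-L})$.

**Step 5: conclusion.** By Lemma 5(c), the expected number of samples taken before the arc ends or leaves $\mathcal G$ is at most $\Lambda^{61}W$. So FOLLOW reaches its endpoint within $\mathcal G$ with probability $1-O(\Lambda^{-29})$.

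By (6) and Step 3, it does so with $r\in B$ with probability at most $\mathcal D(B)+O(\Lambda^{-28})$, for every $B$. This proves the total variation bound. ∎

*Proof of Lemma 3.* Draw new functions from Lemma 5 and evaluate their gradients at $z$. Use these gradients in place of $\bar A$ in the linear system for $\partial z/\partial\xi_i$, and let $G$ be their error.

If $w_i$ is the true derivative, the computed derivative is $(I-XG)^{-1}w_i$. The resulting error in $\partial b/\partial\xi_i$ is

$$
\frac{\partial b}{\partial r}\,\frac{\operatorname{adj}(I-GX)\,Gw_i}{\det(I-GX)}.
$$

Lemma 1(c) gives

$$
\|\partial b/\partial r\|_F^2\le t\operatorname{tr}(M_1+M_2),\qquad \sum_{i\in\mathcal A}\|w_i\|^2\le\beta\operatorname{tr}\nabla^2_{\xi_{\mathcal A}}V.
$$

By (8), outside probability $O(\Lambda^{-7})$, both $\mathcal S-1$ and $\beta\operatorname{tr}(M_1+M_2)$ are $O(\Lambda^{-21})$. Lemma 7(a) then shows that the determinant exceeds $1/2$ outside probability $O(\Lambda^{-21})$. Lemma 7(c) and Markov's inequality, with a factor $\Lambda^7$, give the claimed error. The sample bound follows from Lemma 5(c) and Markov's inequality. ∎

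### 2.3 Algorithm without prior knowledge of the game

> **Algorithm 2**
>
> Run $\lceil c_1\ln(1/\delta)\rceil$ independent copies of the following procedure, giving them samples in turn. Here $c_1$ is a large constant. Return a set as soon as more than half of the copies have returned it.
>
> Start with the design $\sigma_\ell=1/(L_0+\ln N)$. For $\varepsilon=1/2,1/4,\dots$:
>
> 1. If $N^2\sqrt\varepsilon\le\min_\ell s_\ell/L$, run FOLLOW $\lceil L\rceil$ times with $\rho=1$, $t=0$ and $\xi=0$. In each run, record the lines to which $(x^1,y^+)$ gives probability at least $\sqrt\varepsilon$. If all runs record the same set, return it.
> 2. Replace $\sigma$ by the design of Corollary 1.

**Lemma 6.** *Suppose $\sigma$ is $2\varepsilon$-safe. Step 1 returns a wrong set with probability at most $1/\Lambda$. If Step 1 is executed and $\varepsilon\le c/\mathbf H$ for a small absolute constant $c$, it returns $\Sigma$ with probability at least $1-1/\Lambda$.*

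*Proof.* By Lemma 2, we may assume that $r\sim\mathcal D$ in every run. Then $(x^1,y^+)$ is the regularized equilibrium of the game with row bonuses $r^+$ and column offsets $c^1$.

*Wrong sets.* For a set $I$ of lines, let $\mathcal Q_I$ consist of the vectors $(r^+,c^1)$ for which the perturbed game $A$ has a strategy pair, supported within $I$, that makes every line of $I$ a best response. This set is a polyhedron. By uniqueness and Fact 1, it contains zero only when $I=\Sigma$.

Suppose a run records $I$. Every recorded line is within $O(\varepsilon)$ of a best response, and the other lines have total mass at most $N\sqrt\varepsilon$. So $(r^+,c^1)$ is within $\ell_\infty$ distance $O(N\sqrt\varepsilon)$ of $\mathcal Q_I$.

If $I\ne\Sigma$, separate $\mathcal Q_I$ from zero by a unit vector. The projection of $(r^+,c^1)$ on that vector is symmetric and has an independent Gaussian component of standard deviation at least $\min_\ell s_\ell$. It must be at least $-O(N^{3/2}\sqrt\varepsilon)$, which has probability at most $0.6$. Thus all runs agree on a wrong set with probability at most $0.6^{L-1}$.

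*The right set.* Assume that $|r^+|_*,|c^1|_*\le1/8$. For $d^\ell\ne0$, choose $\tau$ with $\|\tau d^\ell\|_1=1/(4\sqrt{\mathbf H})$. By the lower bound on the margins, $x^*+\tau d^\ell$ is a strategy with gap at most $\tau\mu_\ell$. By Proposition 1(c), $\tau\mu_\ell\ge1/(4\mathbf H)\ge\varepsilon$. The definition of $|\cdot|_*$ now gives $|\langle r^+,d^\ell\rangle|\le\mu_\ell/4$.

Put $\mu_\ell'=\mu_\ell-\langle r^+,d^\ell\rangle\ge3\mu_\ell/4$. The numbers $(\mu'_j)_{j\in T}$ form a strategy $y'$. Pairing (1) with $r^+$ shows that $Ay'+r^+$ is constant on $S$ and is lower by $\mu'_i$ at each $i\notin S$. Construct $x'$ from $c^1$ in the same way. Then $(x',y')$ is an equilibrium of the perturbed game with support $\Sigma$ and margins $\Omega(\mathbf H^{-1/2})$.

The pair $(x^1,y^+)$ is an $O(\varepsilon)$-equilibrium of that game. Decompose $x^1-x'$ as in Proposition 1(b). The coefficients are nonnegative, and $\sum a_\ell\mu'_\ell$ is at most the suboptimality of $x^1$. Hence $\|x^1-x'\|_1=O(\varepsilon\sqrt{\mathbf H})$, and likewise for $y^+$. For small $c$, the threshold $\sqrt\varepsilon$ recovers $\Sigma$. ∎

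*Proof of Theorem 1.* Consider one copy. Its initial design is 1-safe. By Corollary 1 and Lemma 6, each stage fails with probability at most $3/\Lambda$. These probabilities sum to less than $0.1$ when $L_0$ is large.

If no stage fails, every design is safe and costs $O(\Lambda^9\mathbf H)$. In particular, $\min_\ell s_\ell\ge\Lambda^{-35}\mathbf H^{-1/2}$. Recall that $N=O(\mathbf H)$. For a large absolute constant $C$, both conditions of Lemma 6 hold once $\varepsilon\le(2\mathbf H)^{-C}$, and the copy returns $\Sigma$.

Until then, $L=O(\ln(2\mathbf H))$. There are $O(L)$ stages, each using $\Lambda^{O(1)}\mathbf H$ samples. So with probability at least $0.9$, a copy returns $\Sigma$ within $\mathbf H\exp(O(\ln^{3/4}(2\mathbf H)))$ samples.

By Hoeffding's inequality, with probability at least $1-\delta$ this happens for more than half of the copies. In that case no other set can obtain a majority. ∎

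### 2.4 Dueling Bandits

Applied to $A=\mathbf P$, Theorem 1 finds the support of a unique von Neumann winner, that is, of the equilibrium strategy of $\mathbf P$. When a Condorcet winner exists, a simpler method also controls regret.

> **Algorithm 3**
>
> In phase $r=1,2,\dots$, let $n_r$ be the number of active arms, initially $K$. Stop if $n_r=1$. Otherwise set $\tau=2^{-r}$, $L_r=\ln(16r^2/\delta)$ and $T_r=\lceil Cn_rL_r/\tau^2\rceil$ for a large constant $C$. Set all scores $Z_i$ to zero and repeat $T_r$ times:
>
> - Draw an active arm $i$ uniformly, and an active arm $j$ from $q_j\propto e^{Z_j}$.
> - Duel them and add $\frac{n_r}{\tau T_r}(\mathbb 1\{i\text{ wins}\}-\frac12)$ to $Z_i$.
>
> At the end of the phase, eliminate every arm whose score ever fell below $-1$.

**Theorem 2.** *Let $\kappa=\ln^2(2K)\cdot\ln(\ln(K/\Delta_{\min})/\delta)$, where $\Delta_{\min}=\min_{i\ne i_*}\Delta_i$ and $\delta\le1/2$. With probability at least $1-\delta$, Algorithm 3 returns $i_*$ after $O(\kappa\sum_{i\ne i_*}\Delta_i^{-2})$ duels, and its total regret is $O(\kappa\sum_{i\ne i_*}\Delta_i^{-1})$.*

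These rates match, up to logarithms, the worst-case lower bounds for given gaps [2, 11].

*Proof.* Fix a phase in which $i_*$ is active. The drift of $Z_{i_*}$ in one step is $\langle\Delta,q\rangle/(\tau T_r)\ge0$.

Let $\Phi=\ln(n_r^{-1}\sum_ie^{Z_i})$. Its first-order drift vanishes because $\mathbf P-1/2$ is skew-symmetric. The remaining drift sums to $O(1/(CL_r))$. Both $Z_{i_*}$ and $\Phi$ have increments and total conditional variance $O(1/(CL_r))$.

By Freedman's inequality, outside probability $3e^{-L_r}$, at all times $\Phi\le1$ and $Z_{i_*}$ is within 1 of its accumulated drift. Assume this in every phase.

Then $i_*$ survives. Also $Z_{i_*}\le1+\ln K$, so the average of $\langle\Delta,q\rangle$ over the phase is at most $\tau\lambda$, where $\lambda=2+\ln K$. Every survivor has $q_i\ge e^{-2}/n_r$ throughout the phase. Therefore

$$
\sum_{i\text{ survives}}\Delta_i\le e^2\lambda\,2^{-r}n_r. \tag{9}
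$$

Let $m_r$ count the arms with $0<\Delta_i\le16e^2\lambda2^{-r}$. By (9), $n_{r+1}-1\le m_r+(n_r-1)/8$. Summing over the executed phases gives

$$
\sum_r4^rn_r=O\Big(\lambda^2\sum_{i\ne i_*}\Delta_i^{-2}\Big),\qquad \sum_r2^rn_r=O\Big(\lambda\sum_{i\ne i_*}\Delta_i^{-1}\Big).
$$

The first estimate bounds the number of duels, and shows that there are $O(\ln(K/\Delta_{\min}))$ phases.

In phase $r$, the arms drawn from $q$ incur regret at most $T_r\tau\lambda=O(L_r\lambda2^rn_r)$. By (9), the uniformly drawn arms incur $O(L_r\lambda2^rn_{r-1})$, with $n_0=K$. The second estimate finishes the proof. ∎

## 3 LOWER BOUND

**Theorem 3.** *Let $A\in[-\frac14,\frac14]^{n\times m}$ have a unique equilibrium, let the noise be standard Gaussian, and let $\delta<0.4$. Every $\delta$-PAC learner takes at least $\mathbf H\ln(1/(2.4\delta))$ samples in expectation on $A$. The same bound holds for any number of samples within which it returns $\Sigma$ with probability at least $1-\delta$.*

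*Proof.* Put $\lambda=\ln(1/(2.4\delta))$. Let $\tau$ be the number of samples, and let $N_\ell$ be the expected number taken in line $\ell$. We may assume $\mathbb E\tau<\infty$. For the second claim, truncate the learner at the given number of samples.

Call $\xi\in\mathbb R^n$ *decisive* if $x^*$ is not optimal in $A'=A+\xi\mathbf 1^\top$. In that case no game sufficiently close to $A'$ has an equilibrium with support $\Sigma$. Otherwise a limit of such equilibria would give an optimal strategy of $A'$, supported on $S$, that ties all columns of $T$. By the injectivity in Proposition 1, that strategy would be $x^*$.

Games with a unique equilibrium are dense. So Fact 5 and a limit give

$$
\sum_iN_i\xi_i^2\ge2\lambda\quad\text{for every decisive }\xi\text{ with }\|\xi\|_\infty\le0.6.
$$

If $n\ge2$, then for each row one of the shifts $\pm0.6$ is decisive, since it makes the row strictly dominant or strictly dominated. Thus $0.36N_i\ge2\lambda$, and the displayed inequality holds for all decisive $\xi$.

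A vector $\xi$ is decisive whenever $\langle\xi,x-x^*\rangle>\operatorname{gap}(x)$ for some $x$. Taking $\xi_i$ proportional to $(x_i-x_i^*)/N_i$ gives

$$
\sum_i\frac{(x_i-x_i^*)^2}{N_i}\le\frac{\operatorname{gap}(x)^2}{2\lambda}.
$$

This is trivial for $n=1$, and the same inequality holds for columns. Add the two inequalities and use $p_\ell=N_\ell/(2\mathbb E\tau)$ in the definition of $\mathbf H$. The result is $\mathbf H\le\mathbb E\tau/\lambda$. ∎

## 4 CONCLUSION

Up to a subpolynomial factor, finding the support of a unique equilibrium is no harder than verifying it, whether the equilibrium is pure or mixed. Two questions remain. Can the overhead be made polylogarithmic? Our loss comes from applying Pisier's inequality once in every iteration of PRUNE. And can the same sample complexity be achieved in polynomial time?

## A Technical Lemmas

**Fact 1** [18]. Games with a unique equilibrium are dense. In such a game, $\Delta_\ell>0$ for every $\ell\notin\Sigma$.

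**Fact 2** [19]. Let $Z$ be a seminorm of $(a_i\epsilon_i)_i$, where the $\epsilon_i$ are independent standard Gaussians or independent signs. Then $\Pr(Z>Cu\,\mathbb EZ)\le e^{-u^2}$ for $u\ge1$ and an absolute constant $C$. Decreasing the $|a_i|$ does not increase $\mathbb EZ$. Its value for signs is at most twice its value for Gaussians.

**Fact 3** (Pisier [20]). Let $|\cdot|$ be a seminorm on $\mathbb R^n$. If $f(g)\in\mathbb R^n$ is square-integrable and $M=\mathbb E[f(g)g^\top]$, then $(\mathbb E|Mg|^2)^{1/2}\le C\ln(n+1)\,(\mathbb E|f(g)|^2)^{1/2}$.

**Fact 4** (Vitale [21]). If a bounded set $U$ has Gaussian width $\omega=\mathbb E\sup_{u\in U}\langle g,u\rangle$, then $\mathbb E\exp\sup_{u\in U}(\langle g,u\rangle-\|u\|_2^2/2)\le e^\omega$.

**Fact 5** [22]. Under standard Gaussian noise, suppose that an event determined at a learner's stopping time has probability at least $1-\delta$ under $A$ and at most $\delta$ under $A'$. Then $\sum_{ij}N_{ij}(A_{ij}-A'_{ij})^2\ge2\ln(1/(2.4\delta))$, where $N_{ij}$ is the expected number of samples of $(i,j)$ under $A$.

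**Lemma 7.** *Let $G$ have independent centered rows with covariance at most $I$. Let $X,w,c$ be deterministic, and let $\mathcal S=\sum_j4^jj!\,e_j(X^\top X)$. Then:*

*(a) $\mathbb E(\det(I-GX)-1)^2\le\mathcal S-1$ and $\mathbb E\det(I-GX)^2\le\mathcal S$.*

*(b) $\mathbb E\|\operatorname{adj}(I-XG)w\|^2\le\mathcal S\|w\|^2$.*

*(c) $\mathbb E(c^\top\operatorname{adj}(I-GX)Gw)^2\le\mathcal S\|c\|^2\|w\|^2$.*

*Proof.* Let $G_B$ consist of the rows indexed by $B$, and let $X_B$ consist of the corresponding columns. For any matrix $U$ with $|B|$ columns,

$$
\mathbb E\det(G_BU)^2\le|B|!\det(U^\top U).
$$

Indeed, the squared determinant is a nonnegative quadratic form in each row, and equality holds when all covariances are $I$. Determinants involving different sets $B$ are orthogonal, by independence and centering. Also $\sum_{|B|=j}\det(X_B^\top X_B)=e_j(X^\top X)$.

Part (a) follows from the expansion $\det(I-GX)=\sum_B(-1)^{|B|}\det(G_BX_B)$.

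For (b), take an independent standard Gaussian vector $g$ and expand

$$
g^\top\operatorname{adj}(I-XG)w=\sum_B(-1)^{|B|}\det\left(\begin{bmatrix}G_B\\ g^\top\end{bmatrix}[X_B,\ w]\right).
$$

Its second moment is at most $\|w\|^2\sum_j(j+1)!\,e_j(X^\top X)$.

For (c), Cramer's rule writes coordinate $\ell$ of $\operatorname{adj}(I-GX)Gw$ as $\sum_{B\ni\ell}\pm\det(G_B[X_{B\setminus\ell},w])$. Apply Cauchy–Schwarz within each $B$. This gives the bound $\|c\|^2\|w\|^2\sum_j(j+1)(j+1)!\,e_j(X^\top X)$, and $(j+1)^2\le4^j$. ∎

**Lemma 8.** *Let $f$ be smooth and convex, and suppose $\nabla f(\mathcal G)$ has Gaussian width at most $\omega>0$. Then $\mathbb E[j!\,e_j(\nabla^2f(g))\,\mathbb 1_{\mathcal G}(g)]\le(e\omega)^j$.*

*Proof.* For $\tau>0$, the map $g\mapsto g+\tau\nabla f(g)$ is injective. A change of variables and Fact 4 give

$$
\mathbb E[\det(I+\tau\nabla^2f(g))\,\mathbb 1_{\mathcal G}]\le\mathbb E\exp\sup_{u\in\nabla f(\mathcal G)}\big(\tau\langle g,u\rangle-\tau^2\|u\|_2^2/2\big)\le e^{\tau\omega}.
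$$

The determinant is at least $\tau^je_j(\nabla^2f)$. Take $\tau=j/\omega$ and use $j!\le j^j$. ∎

## B The Payoff Estimator

*Proof of Lemma 5.* Let $\nu(x)=\frac14e^{-\sqrt{|x|}}$, an even probability density. Take an even compactly supported Gevrey function of order $3/2$ that is constant and positive on $[-1,1]$. Its inverse Fourier transform, and the derivative of that transform, decay like $\exp(-\Omega(|x|^{2/3}))$.

After scaling, we obtain an even function $\psi$ with $|\psi'|\le\nu$ and $\widehat\psi=c>0$ on $[-1,1]$. By dilating and normalizing $\psi^2$, we also obtain a symmetric variable $D$ whose characteristic function vanishes outside $[-1,1]$. Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(0,2)$, with integral one.

Round a clipped sample of entry $(i,j)$ to a random sign $\varsigma$ with mean $a_j=\bar A_{ij}/L$. Then draw a *mark* $X$ from the density $\nu-\varsigma\psi'$. For $|\theta|\le1$,

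$$
\mathbb Ee^{\mathrm i\theta X}=\widehat\nu(\theta)+\mathrm i\,c\,a_j\theta.
$$

Put $w=L^{50}/s^2$. For each column $j$, take an independent Poisson process of rate $w$ on $(0,\infty)$. Give each point $\tau$ an independent mark $X_\tau$ from entry $(i,j)$. Define

$$
Y(y)=\frac{L}{cw}\Big(D+\sum_j\sum_{\tau\in\text{process }j}\varphi(\tau/y_j)X_\tau\Big)+sg_0.
$$

Since $\sum_jy_j=1$, the expression in parentheses has characteristic function

$$
\mathbb Ee^{\mathrm i\theta D}\cdot\exp\Big(w\int(\widehat\nu(\theta\varphi(x))-1)\,dx\Big)\cdot e^{\mathrm i\theta cw\langle a,y\rangle}.
$$

This holds for $|\theta|\le1$ by the identity for the marks. For other $\theta$, both sides vanish because of $D$. Thus the law of $\zeta(y)$ is symmetric and independent of $y$, and its variance is $O(L^2/w)$.

Truncating $D$ and the marks at $L^{12}$, and applying Bernstein's inequality, gives $|\zeta(y)|\le L^{20}/\sqrt w$ outside probability $e^{-L^5}$. This proves (a).

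For (b), let $f$ be smooth with bounded derivative. The expectation $\mathbb Ef(\zeta(y))$ is constant in $y$, so $\mathbb E[f'(\zeta)\,\partial_h\zeta]=0$. Hence $\partial_h\zeta$ is centered given $\zeta$, and also given $\zeta+sg_0$.

The variance formula for Poisson sums gives $\mathbb E(\partial_h\zeta)^2=O(L^2/w)\|h\|_{1/y}^2$. Since $y_j\ge\alpha$, the fourth moment is a polynomial multiple of $\|h\|_{1/y}^4$, and the expected Lipschitz constant is polynomial.

Conditioning on $\zeta+sg_0=r$ reweights the law by a factor proportional to $\exp(r\zeta/s^2-\zeta^2/(2s^2))$. Suppose $|r|\le sL^2$. This factor lies in $[e^{-2},e]$ when $|\zeta|\le s/L^2$, and it never exceeds $e^{L^4/2}$. Part (a) and Cauchy–Schwarz now give the conditional second-moment bound.

For (c), the function near $y$ depends only on points with $\tau\le2y_j$. Divide each Poisson axis into cells of length $1/(wN)$, and reveal a cell only when the curve needs it. Each newly revealed cell requires $1/N$ samples in conditional expectation.

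The number of revealed cells is $O(N+wN\sum_j\max y_j)$, where the maximum is along the curve. The sum of these maxima is at most one plus the $\ell_1$ length of the curve. Wald's identity completes the proof. ∎
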